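# ADMM for Control Data Scheduling of Heterogeneous Plants: Convergence below the Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several plants share a channel, the choice of which controllers transmit can be relaxed to minimizing a strongly convex quadratic under one cardinality constraint per time step. Zhong et al. solve this relaxed problem by the alternating direction method of multipliers (ADMM) with a large penalty $\rho$. The best general theory requires $\rho>L_1$, where $L_1\ge L_2$ denote the two largest gradient Lipschitz constants among the plants. We prove that the unmodified algorithm converges from every initial point to a $\rho$-stationary point, at an eventually linear rate, whenever $\rho>\max\{(L_1+L_2)/2,\,2L_1/3\}$. This threshold is below $L_1$ whenever $L_2<L_1$. Among thresholds depending only on $L_1$ and $L_2$, it is optimal within a factor $2/\sqrt3$ for $L_1\le3L_2$, and within an absolute constant in general. We also give a safeguarded variant that converges for every $\rho>0$. Its stationarity level is at most $\sqrt{L_1L_2}$ and is optimal in the worst case.

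## I. Introduction

Remote controllers in a networked control system often compete for a channel that carries only a few packets at a time. Zhong, Yang, Nan, Quevedo and Shi [1] design the inputs and the schedule together, by applying ADMM to a cardinality-constrained quadratic program. The penalty $\rho$ determines both whether the iteration converges and what is known about its limit. The limit is $\rho$-stationary in the sense of [2], and this condition excludes more schedules as $\rho$ decreases. It is therefore important to know how small $\rho$ may be.

Let $\bar\omega_i$ be the largest eigenvalue of the cost matrix of plant $i$, ordered so that $\bar\omega_1\ge\bar\omega_2\ge\cdots$. Let $\underline\omega$ be the smallest eigenvalue over all plants. The gradient of the $i$-th cost has Lipschitz constant $L_i=2\bar\omega_i$.

*1) Convergence of Nonconvex ADMM:* The main result of [1] assumes $\rho>4\bar\omega_1^2/\underline\omega$. It shows that the augmented Lagrangian converges, that successive differences of the iterates vanish, and that limit points are $\rho$-stationary. General analyses based on descent of the augmented Lagrangian appear in [3], [4]. To our knowledge, the best applicable threshold is that of Themelis and Patrinos [5], which here reads $\rho>2\bar\omega_1$. They prove that it is tight over their class of problems. More recent studies treat local convergence [6] and cardinality penalties [7]. These analyses do not use the fact that plants with different curvatures compete for the same slots.

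*2) Stationarity under Sparsity Constraints:* Beck and Eldar [2] introduced $L$-stationarity for a single cardinality constraint. Their coordinate exchange method reaches the level $L_{\rm loc}$, the largest Lipschitz constant over pairs of coordinates. Like $2\bar\omega_1$, this constant can be made large by a single plant.

**Table I.** Penalty conditions and stationarity levels.

| | Method | Penalty | Level |
|---|---|---|---|
| Zhong et al. [1] | ADMM | $\rho>4\bar\omega_1^2/\underline\omega$ | $\rho$ |
| Themelis and Patrinos [5] | ADMM | $\rho>2\bar\omega_1$ | $\rho$ |
| **Theorem 5** | ADMM | $\rho>\max\{\bar\omega_1+\bar\omega_2,\frac43\bar\omega_1\}$ | $\rho$ |
| Beck and Eldar [2] | Coordinate exchange | none | $L_{\rm loc}$ |
| **Theorem 9** | Safeguarded ADMM | any $\rho>0$ | $L^\star\le2\sqrt{\bar\omega_1\bar\omega_2}$ |

Table I compares these results with ours. Like the theorems of [1], ours concern the relaxed problem. The contributions are as follows.

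1. We prove that the ADMM of [1] converges below the threshold of [5] whenever $\bar\omega_2<\bar\omega_1$ (Theorem 5). The whole sequence converges, eventually at an explicit linear rate. The new ingredient is an exchange inequality between plants (Lemma 4).
2. We show that no threshold in terms of $\bar\omega_1,\bar\omega_2$ can be below $2\sqrt{\bar\omega_1\bar\omega_2}$. Nor can it be below $\bar\omega_1/36$ when $\bar\omega_2/\bar\omega_1$ is small (Proposition 7).
3. We remove the penalty condition by changing only the rule that selects the schedule (Theorem 9). The resulting stationarity level is optimal in the worst case (Proposition 10).

*Notations:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the associated inner product. We write $\iota=\sqrt{-1}$. The subscript $k$ is the time of the plants, and the superscript $t$ counts iterations.

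## II. Problem Formulation

### A. System Model

As in [1], the plants are
$$x_{k+1,i}=A_ix_{k,i}+\zeta_{k,i}B_iu_{k,i},\qquad i=1,\dots,N,\quad k=0,\dots,T-1.$$
Here $u_{k,i}\in\mathbb R^{m_i}$, and $\zeta_{k,i}\in\{0,1\}$ indicates a transmission. The channel imposes $\sum_i\zeta_{k,i}\le z$ in every slot $k$, where $1\le z<N$. Plant $i$ has the cost
$$J_i=\sum_{k=0}^{T}x_{k,i}'Q_ix_{k,i}+\sum_{k=0}^{T-1}\zeta_{k,i}u_{k,i}'R_iu_{k,i},\qquad Q_i\succeq0,\quad R_i\succ0,$$
and pays $\alpha_i\ge0$ per transmission. No stability or controllability is assumed.

### B. Reformulation

Let $U_{k,i}=\zeta_{k,i}u_{k,i}$. Stack these blocks over $k$ into $U_i$, and stack the $U_i$ into $U$. Other vectors are partitioned in the same way. Eliminating the states gives $J_i=U_i'P_iU_i+q_i'U_i+\text{const}$ with $P_i\succ0$. The relaxation in [1] replaces the transmission cost by $\alpha_i\|U_i\|^2$, which yields
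$$\min_{U\in\mathcal X}F(U),\qquad F(U)=U'GU+q'U. \tag{1}$$
Here $G={\rm blkdiag}(G_1,\dots,G_N)$ with $G_i=P_i+\alpha_iI$. The set $\mathcal X$ consists of the vectors with at most $z$ nonzero blocks in each slot. Thus $\bar\omega_i=\lambda_{\max}(G_i)$ and $\underline\omega=\lambda_{\min}(G)>0$.

A *schedule* is a set $S$ of pairs $(k,i)$ with exactly $z$ pairs for each $k$. Let $\Pi_S$ be the orthogonal projector that sets the blocks outside $S$ to zero. Let $U_S$ be the minimizer of $F$ on the range of $\Pi_S$. It is characterized by $\Pi_SU_S=U_S$ and $\Pi_S\nabla F(U_S)=0$.

We call $S$ *dominant* for $Y$ if $\|Y_{k,i}\|\ge\|Y_{k,j}\|$ whenever $(k,i)\in S$ and $(k,j)\notin S$. Equivalently, $S$ maximizes $\|\Pi_SY\|$. The projections of $Y$ onto $\mathcal X$ are exactly the vectors $\Pi_SY$ with $S$ dominant.

**Definition 1** ([2]). For $L>0$, a point $U$ is *$L$-stationary* if it is a projection of $U-\nabla F(U)/L$ onto $\mathcal X$.

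Hence $U$ is $L$-stationary if and only if, for some schedule $S$,
$$U=U_S\quad\text{and}\quad\|\nabla_{k,j}F(U)\|\le L\|U_{k,i}\|\ \text{ for all }(k,i)\in S,\ (k,j)\notin S. \tag{2}$$
In particular, the property is preserved when $L$ increases.

## III. Methodology

### A. ADMM

Starting from any $(U^0,\Lambda^0)$, consider the updates
$$
\begin{aligned}
Y^t&=U^t+\Lambda^t/\rho, & V^{t+1}&=\Pi_{S^t}Y^t,\\
U^{t+1}&=(2G+\rho I)^{-1}(\rho V^{t+1}-q-\Lambda^t),\qquad & \Lambda^{t+1}&=\Lambda^t+\rho(U^{t+1}-V^{t+1}).
\end{aligned}\tag{3}
$$
By *ADMM* we mean (3) with $S^t$ dominant for $Y^t$, ties being broken arbitrarily. This is the iteration analyzed in [1].

Put $H=2G/\rho$ and $d^t=U^{t+1}-U^t$. For any schedules and all $t\ge1$, the updates give
$$\Lambda^t=-\nabla F(U^t),\qquad Y^t=(I-H)U^t-q/\rho,\qquad V^{t+1}=U^t+(I+H)d^t. \tag{4}$$

*1) Arbitrary Schedules:* Define
$$\|X\|_*=\|(I+H)X\|,\qquad \chi=\max\left\{\frac{\rho}{\rho+2\underline\omega},\ \frac{2\bar\omega_1}{\rho+2\bar\omega_1}\right\}<1.$$
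This is the contraction factor known from the convex theory [8].

**Lemma 2.** For any $\rho>0$ and any sequence of schedules, the iterates (3) are bounded, and
$$\|U^{t+1}-U_{S^t}\|_*\le\chi\|U^t-U_{S^t}\|_*,\qquad t\ge1. \tag{5}$$
If $d^t\to0$, then $U_{S^t}$ equals a fixed vector $U^\infty$ for all large $t$, and
$$\|U^t-U^\infty\|+\|V^t-U^\infty\|+\|\Lambda^t+\nabla F(U^\infty)\|=O(\chi^t). \tag{6}$$
If, in addition, each $S^t$ is dominant for $Y^t$, then $U^\infty$ is $\rho$-stationary.

*Proof.* See Appendix A. ∎

*2) Dominant Schedules:* Split $Y^t$ into its scheduled part $v^t=V^{t+1}$ and its rejected part $w^t=Y^t-v^t$. The next lemma is a summed form, for quadratic costs, of the envelope descent argument of [5].

**Lemma 3.** For every run of ADMM there is a constant $C_0$ such that
$$\sum_{t=1}^n\langle d^t,(I-H)(I+2H)d^t\rangle\le C_0\qquad\text{for all }n. \tag{7}$$

*Proof.* See Appendix B. ∎

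For $\rho>2\bar\omega_1$, the matrix in (7) is positive definite, so $d^t\to0$. For $\rho<2\bar\omega_1$, plant 1 can contribute negative terms. We control them by observing that plant 1 can gain or lose a slot only if another plant does the opposite.

**Lemma 4** (Exchange inequality). For any two iterations $s,t$ of ADMM,
$$\|w_1^s-w_1^t\|^2\le\|Y_1^s-Y_1^t\|^2+\sum_{i\ge2}\|v_i^s-v_i^t\|^2. \tag{8}$$

*Proof.* We prove the inequality for each slot $k$ and sum. If $(k,1)$ belongs to both schedules, the left side is zero. If it belongs to neither, the left side equals the first term on the right.

Otherwise we may assume, by symmetry, that $(k,1)\in S^t\setminus S^s$. Both schedules have $z$ pairs in slot $k$, so some $j\ge2$ has $(k,j)\in S^s\setminus S^t$. Dominance of $S^s$ gives
$$\|w_{k,1}^s-w_{k,1}^t\|=\|Y^s_{k,1}\|\le\|Y^s_{k,j}\|=\|v^s_{k,j}-v^t_{k,j}\|.\qquad∎$$

*3) Convergence:* Summing (8) over all pairs of iterations, with weights that decay geometrically in $|s-t|$, leads to the main result.

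**Theorem 5.** Suppose that
$$\rho>\max\left\{\bar\omega_1+\bar\omega_2,\ \tfrac43\bar\omega_1\right\}. \tag{9}$$
Then, for every initial point and every way of breaking ties, ADMM converges. Its limit $U^\infty$ is $L$-stationary for (1) for all $L\ge\rho$. Moreover, $U_{S^t}=U^\infty$ for all large $t$, and the rate (6) holds.

*Proof.* See Appendix C. ∎

The proof uses the multiplier method of Zames and Falb [9] and the integral quadratic constraints of [10]. These tools were applied to convex optimization algorithms in [11] and to convex ADMM in [12]. What is new here is the constraint (8), which treats the plants asymmetrically.

**Remark 6.** Theorem 5 contains the convergence and stationarity theorems of [1]. Indeed, $4\bar\omega_1^2/\underline\omega\ge4\bar\omega_1$, and (6) implies convergence of the augmented Lagrangian.

Since the initial point is arbitrary, the theorem also covers penalties that are eventually constant at a value satisfying (9), as with the capped increasing rule of [1]. The proof uses only that $G$ is block diagonal and positive definite. It thus applies to each inner loop of the reweighted scheme of [1], with the eigenvalues of the weighted matrices. We make no claim about the outer loop, and the constant in (6) depends on the run.

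### B. Lower Bounds on the Penalty

**Proposition 7.**

(i) For any $\bar\omega_1\ge\bar\omega_2>0$, there are two scalar plants with these constants for which (1) has no $L$-stationary point with $L<2\sqrt{\bar\omega_1\bar\omega_2}$. For these plants and any $\rho<2\sqrt{\bar\omega_1\bar\omega_2}$, ADMM converges from no initial point.

(ii) For every sufficiently small ratio $\bar\omega_2/\bar\omega_1>0$, there are two plants with this ratio for which ADMM with $\rho=\bar\omega_1/36$ has an orbit of period four.

*Proof.* For (i), take $z=T=1$, $A_i=B_i=1$, $Q_i=R_i=\bar\omega_i/2$, $\alpha_i=0$ and $x_{0,i}=\bar\omega_i^{-1/2}$. Then $G_i=\bar\omega_i$ and $q_i=\sqrt{\bar\omega_i}$. If plant $i$ is scheduled and $j\ne i$, the point $U=U_S$ has $|U_i|=1/(2\sqrt{\bar\omega_i})$ and $|\nabla_jF(U)|=\sqrt{\bar\omega_j}$. So (2) requires $L\ge2\sqrt{\bar\omega_1\bar\omega_2}$. The claim about ADMM follows from Lemma 2. For (ii), see Appendix D. ∎

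**Remark 8.** If $\bar\omega_1\le3\bar\omega_2$, the sufficient threshold is the arithmetic mean of $L_1$ and $L_2$, while the necessary one is their geometric mean. The ratio of the two is
$$\left[1-\left(\frac{\bar\omega_1-\bar\omega_2}{\bar\omega_1+\bar\omega_2}\right)^2\right]^{-1/2}\le\frac2{\sqrt3}.$$
Thus (9) is exact at $\bar\omega_1=\bar\omega_2$ and correct to first order nearby. Together, (i) and (ii) show that every valid threshold depending only on $\bar\omega_1,\bar\omega_2$ is at least a positive absolute constant times $\bar\omega_1$.

### C. Safeguarded Scheduling

By Remark 8, lowering the worst-case threshold by more than a constant factor requires a change to the algorithm. We keep the updates (3) and change only the choice of $S^t$. The idea of exchanging one scheduled entry for an unscheduled one comes from the sparse-simplex method of [2].

Let $\ell_{k,i}$ be the largest eigenvalue of the $k$-th $m_i\times m_i$ diagonal block of $G_i$. Define
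$$L^\star=2\max_k\max_{i\ne j}\sqrt{\ell_{k,i}\ell_{k,j}}\ \le\ 2\sqrt{\bar\omega_1\bar\omega_2}.$$
For scalar inputs we also have $L^\star\le2\max_{k,i}\ell_{k,i}\le L_{\rm loc}$.

**Algorithm 1** (Safeguarded ADMM). Run (3) with arbitrary $S^0$ and $S^1$. For $t\ge2$, choose $S^t$ as follows.

1. Compute $\delta^t=\frac{\chi}{1-\chi}\|V^t-U^{t-1}\|$.
2. Look for $(k,i)\in S^{t-1}$ and $(k,j)\notin S^{t-1}$ such that
$$\rho\left(\|Y^t_{k,j}\|-\delta^t\right)>2\sqrt{\ell_{k,i}\ell_{k,j}}\left(\|Y^t_{k,i}\|+\delta^t\right). \tag{10}$$
3. If such a triple $(k,i,j)$ exists, pick one and obtain $S^t$ from $S^{t-1}$ by replacing $(k,i)$ with $(k,j)$. Otherwise set $S^t=S^{t-1}$.

**Theorem 9.** For every $\rho>0$ and every initial point, Algorithm 1 changes the schedule finitely often and converges at the rate (6). Its limit is $L$-stationary for (1) for all $L\ge L^\star$. Every global minimizer of (1) is also $L^\star$-stationary.

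*Proof.* Let $U=U_S$, $(k,i)\in S$ and $(k,j)\notin S$. Set block $(k,i)$ to zero and block $(k,j)$ to $-\nabla_{k,j}F(U)/(2\ell_{k,j})$. We have $\nabla_{k,i}F(U)=0$, and $G$ does not couple different plants. Therefore the exchanged schedule $S^+$ satisfies
$$F(U_{S^+})-F(U_S)\le\ell_{k,i}\|U_{k,i}\|^2-\frac{\|\nabla_{k,j}F(U)\|^2}{4\ell_{k,j}}.$$
The right side is negative exactly when
$$\|\nabla_{k,j}F(U)\|>2\sqrt{\ell_{k,i}\ell_{k,j}}\,\|U_{k,i}\|. \tag{11}$$
A global minimizer has the form $U_S$ and cannot satisfy (11). By (2), this proves the last assertion.

Now let $t\ge2$, $S=S^{t-1}$ and $Y_S=U_S-\nabla F(U_S)/\rho$. By (4) and (5),
$$\|Y^t-Y_S\|=\|(I-H)(U^t-U_S)\|\le\|U^t-U_S\|_*\le\frac{\chi}{1-\chi}\|d^{t-1}\|_*=\delta^t.$$
The blocks of $Y_S$ are those of $U_S$ on $S$, and those of $-\nabla F(U_S)/\rho$ elsewhere. Hence (10) implies (11), and every exchange strictly decreases $F(U_S)$.

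There are finitely many schedules, so $S^t$ eventually equals some fixed $S$. By (5), $U^t\to U_S$, and Lemma 2 gives (6). In particular, $\delta^t\to0$ and $Y^t\to Y_S$. Since (10) fails for all triples and all large $t$, (11) fails at $U_S$ for all triples. This gives (2) with $L=L^\star$. ∎

The plants of Proposition 7(i) have no stationary point below the level $L^\star$. If the linear term is unrestricted, the same obstruction occurs for every cost matrix, provided there are enough plants.

**Proposition 10.** Let $N\ge z+2$, let $G={\rm blkdiag}(G_1,\dots,G_N)\succ0$ be arbitrary, and let $0<L<L^\star$. Then there is a vector $q$, not necessarily generated by an initial state, for which (1) has no $L$-stationary point.

*Proof.* See Appendix E. ∎

## IV. Case Study

The following comparisons are analytical.

*Comparable plants.* Let $\bar\omega_1=2\bar\omega_2$. The threshold of [1] is at least $16\bar\omega_2$, and that of [5] is $4\bar\omega_2$. Theorem 5 gives $3\bar\omega_2$, while Proposition 7 excludes anything below $2\sqrt2\,\bar\omega_2\approx2.83\bar\omega_2$.

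*One unstable plant.* Take two scalar plants with $A_1=2$, $A_2=1/2$, $B_i=Q_i=R_i=1$, $\alpha_i=0$ and $z=1$. Then $\ell_{k,i}=1+\sum_{r=0}^{T-1-k}A_i^{2r}$, so $\ell_{0,1}=(4^T+2)/3$ and $2\le\ell_{k,2}<7/3$. We also have $1\le\underline\omega\le2$ and
$$\ell_{0,1}\le\bar\omega_1\le1+{\rm Tr}(G_1-I)\le1+4^{T+1}/9.$$
Table II lists the resulting guarantees. The gain of Theorem 9 is exponential in the horizon.

**Table II.** Guaranteed stationarity levels with one unstable plant.

| | [1] | [2], [5] | Theorem 9 |
|---|---|---|---|
| Order in $T$ | $16^T$ | $4^T$ | $2^T$ |
| $T=10$ | $>2.4\times10^{11}$ | $>6.9\times10^5$ | $<1807$ |

## V. Conclusion

For the relaxed scheduling problem, ADMM converges below the Lipschitz threshold whenever one plant has strictly larger curvature than all the others. The new threshold is optimal up to an absolute constant, and it is correct to first order when the two largest curvatures are close. A safeguard on the schedule removes the penalty condition and attains the optimal worst-case stationarity level. The exact threshold of the unmodified iteration for $\bar\omega_2<\bar\omega_1$ remains open.

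## Appendix A: Proof of Lemma 2

Fix $t\ge1$, and write $S=S^t$ and $E=U^t-U_S$. Since $\Pi_S(U_S-\nabla F(U_S)/\rho)=U_S$, we have $V^{t+1}-U_S=\Pi_S(I-H)E$. By (4),
$$(I+H)(U^{t+1}-U_S)=HE+\Pi_S(I-H)E=\tfrac12(I+H)E+\tfrac12(2\Pi_S-I)(I-H)E.$$
The matrix $2\Pi_S-I$ is orthogonal. The norm of the right side is thus at most $\|E\|_*$ times
$$\max_h\frac12\left(1+\frac{|1-h|}{1+h}\right)=\max_h\frac{\max\{1,h\}}{1+h}=\chi,$$
where $h$ ranges over the eigenvalues of $H$. This proves (5). It follows that $\|U^{t+1}\|_*\le\chi\|U^t\|_*+2\max_S\|U_S\|_*$. Hence $U^t$ is bounded, and by (4) so are the other iterates.

Suppose $d^t\to0$. By (5),
$$(1-\chi)\|U^t-U_{S^t}\|_*\le\|d^t\|_*\to0.$$
Therefore $U_{S^{t+1}}-U_{S^t}\to0$. The vectors $U_S$ form a finite set, so $U_{S^t}$ is eventually constant. Now (5) and (4) give (6).

Finally, suppose that the schedules are dominant, and let $S$ occur infinitely often. Then $U^\infty=U_S$. Passing to the limit shows that $S$ is dominant for $U^\infty-\nabla F(U^\infty)/\rho$, which is (2) with $L=\rho$. ∎

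## Appendix B: Proof of Lemma 3

Let $t\ge1$. Dominance of $S^{t+1}$ and the identity $Y^{t+1}-Y^t=(I-H)d^t$ give
$$\|v^{t+1}\|^2\ge\|\Pi_{S^t}Y^{t+1}\|^2\ge\|v^t\|^2+2\langle v^t,(I-H)d^t\rangle.$$
Put $\phi^t=\langle U^t,(I-H)U^t\rangle$. Substituting $v^t=U^t+(I+H)d^t$ yields
$$2\langle v^t,(I-H)d^t\rangle=\phi^{t+1}-\phi^t+\langle d^t,(I-H)(I+2H)d^t\rangle.$$
The sum in (7) is therefore at most $(\|v^{n+1}\|^2-\phi^{n+1})-(\|v^1\|^2-\phi^1)$. This is bounded by Lemma 2. ∎

## Appendix C: Proof of Theorem 5

By Lemma 2, it suffices to show that $\sum_t\|d^t\|^2<\infty$.

*Step 1: Weights.* Let $h_i=2\bar\omega_i/\rho$. Condition (9) says that $h_1+h_2<2$ and $h_1<3/2$. In particular $h_2<1$, so we can choose $\epsilon$ with
$$\max\{h_1-1,0\}<\epsilon<\min\{1-h_2,\tfrac12\}.$$
Put $g(h)=(1-h)(1+2h)$, and define
$$\eta=1-\epsilon,\qquad K=g(\eta)=\epsilon(3-2\epsilon),\qquad\beta=\frac\eta{1+\eta},\qquad\gamma=\frac{2\beta}{(1-\beta)^2}=2\eta(1+\eta).$$
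Then $K>0$ and $1-K=(1-\epsilon)(1-2\epsilon)>0$. Define the weights
$$p_r=K\frac{(1-\beta)^3}{1+\beta}\beta^{r-1}>0,\qquad r\ge1.$$
Write $\sigma=1-\cos\theta\in[0,2]$. Summing a geometric series gives
$$\sum_{r\ge1}\beta^{r-1}(1-\cos r\theta)=\frac1{1-\beta}-\frac{\cos\theta-\beta}{1-2\beta\cos\theta+\beta^2}=\frac{(1+\beta)\sigma}{(1-\beta)^3(1+\gamma\sigma)}.$$
Consequently, for $\sigma\neq0$,
$$\sum_{r\ge1}p_r\frac{1-\cos r\theta}{\sigma}=\frac K{1+\gamma\sigma}. \tag{12}$$

*Step 2: Truncation.* Fix $n\ge1$. For $t\in\mathbb Z$, let $\tilde U^t=U^{\min\{\max\{t,1\},\,n+1\}}$. Then $\tilde d^t=\tilde U^{t+1}-\tilde U^t$ equals $d^t$ for $1\le t\le n$ and vanishes otherwise. Define
$$\tilde Y^t=(I-H)\tilde U^t-q/\rho,\qquad\tilde v^t=\tilde U^t+(I+H)\tilde d^t,\qquad\tilde w^t=\tilde Y^t-\tilde v^t.$$
By (4), these sequences agree with $Y^t,v^t,w^t$ for $1\le t\le n$. They are constant on $t\le0$ and on $t\ge n+1$. By Lemma 2, they are bounded uniformly in $t$ and $n$.

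Let $\Delta(s,t)$ be the right side of (8) minus its left side, evaluated on the truncated sequences. Fix $r\ge1$. Lemma 4 gives $\Delta(t+r,t)\ge0$ if $1\le t\le n-r$. Also $\Delta(t+r,t)=0$ if $t\le-r$ or $t\ge n+1$. At most $2r$ values of $t$ remain, and for these $\Delta(t+r,t)\ge-C_1$, with $C_1$ independent of $n,r,t$. Hence
$$\sum_{r\ge1}p_r\sum_{t\in\mathbb Z}\Delta(t+r,t)\ge-2C_1\sum_{r\ge1}rp_r=:-C_2, \tag{13}$$
where $C_2$ is finite and independent of $n$.

*Step 3: Frequency domain.* Let $\hat d(\theta)=\sum_t\tilde d^te^{-\iota t\theta}$. The forward differences of $\tilde Y,\tilde v,\tilde w$ have finite support. Their transforms are, respectively,
$$(I-H)\hat d,\qquad\big((I+H)e^{\iota\theta}-H\big)\hat d,\qquad\big(I-(I+H)e^{\iota\theta}\big)\hat d.$$
For a difference at lag $r$, the transform is multiplied by $1+e^{\iota\theta}+\dots+e^{\iota(r-1)\theta}$. This factor has squared modulus $(1-\cos r\theta)/\sigma\le r^2$.

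Since $H$ is block diagonal, it has an orthonormal basis of real eigenvectors $\xi$, each supported on a single plant. Let $h_\xi$ be the eigenvalue of $\xi$. For real $h$,
$$(1-h)^2-|1-(1+h)e^{\iota\theta}|^2=-\big[2h-1+2(1+h)\sigma\big],$$
$$|(1+h)e^{\iota\theta}-h|^2=1+2h(1+h)\sigma.$$
Subtract (13) from (7), and apply Parseval's identity and (12). Summation and integration commute because $\sum r^2p_r<\infty$. We obtain
$$\frac1{2\pi}\int_{-\pi}^{\pi}\sum_\xi\frac{\Psi_\xi(h_\xi,\sigma)}{1+\gamma\sigma}\,|\xi'\hat d(\theta)|^2\,d\theta\le C_0+C_2. \tag{14}$$
Here $\Psi_\xi=\Psi_1$ if $\xi$ belongs to plant 1 and $\Psi_\xi=\Psi_2$ otherwise, where
$$
\begin{aligned}
\Psi_1(h,\sigma)&=g(h)(1+\gamma\sigma)+K\big[2h-1+2(1+h)\sigma\big],\\
\Psi_2(h,\sigma)&=g(h)(1+\gamma\sigma)-K\big[1+2h(1+h)\sigma\big].
\end{aligned}
$$

*Step 4: Positivity.* The eigenvalues of the plants $i\ge2$ lie in $[0,h_2]\subset[0,\eta)$. The function $g$ is concave with $g(0)=1>K=g(\eta)$, so $g(h)>K$ on this interval. Also $2h(1+h)\le\gamma$ there. Hence $\Psi_2>0$ on $[0,h_2]\times[0,2]$.

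The eigenvalues of plant 1 lie in $[0,1+\epsilon]$. The function $\Psi_1$ is concave in $h$ and affine in $\sigma$, so its minimum on $[0,1+\epsilon]\times[0,2]$ is attained at a corner. Using $1+2\gamma=(3-2\epsilon)^2$, we find
$$
\begin{aligned}
\Psi_1(0,0)&=1-K, &\Psi_1(1+\epsilon,0)&=2\epsilon^2(1-2\epsilon),\\
\Psi_1(0,2)&=1+2\gamma+3K,\qquad &\Psi_1(1+\epsilon,2)&=2\epsilon^2(9-4\epsilon^2).
\end{aligned}
$$
All four values are positive.

By compactness, the fractions in (14) are bounded below by some $c>0$ independent of $n$. Parseval's identity now gives $c\sum_{t=1}^n\|d^t\|^2\le C_0+C_2$ for every $n$. ∎

## Appendix D: Proof of Proposition 7(ii)

Take $N=2$, $z=1$, $T=6$ and $\rho=1$. We first construct the orbit for two quadratic costs on $\mathbb R^6$. We then realize these costs by plants.

*The first cost.* Let $O(a_0,\dots,a_5)=(a_1,a_2,a_3,a_0,a_5,-a_4)$, so that $O^4=I$. Put
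$$u=(79,77,83,84,19,0)',\qquad\lambda=(-5,72,6,1,9.5,9.5)',\qquad v=(0,149,89,85,0,0)'.$$
Then
$$u+\lambda=(74,149,89,85,28.5,9.5)',\qquad O\lambda=\lambda+Ou-v. \tag{15}$$
Define
$$
\begin{aligned}
y_1&=(I-O^2)u=(-4,-7,4,7,38,0)', & y_2&=Oy_1,\\
g_1&=-(I-O^2)\lambda=(11,-71,-11,71,-19,-19)',\qquad & g_2&=Og_1,\\
y_3&=(I-O+O^2-O^3)u=(1,-1,1,-1,0,0)'.
\end{aligned}
$$
Direct calculation gives $(I-O+O^2-O^3)\lambda=-72y_3$ and
$$y_1'g_1=y_2'g_2=184,\qquad y_1'g_2=y_2'g_1=g_1'g_2=0,\qquad\|g_1\|^2=\|g_2\|^2=11046.$$
Moreover, $y_3$ is orthogonal to $y_1,y_2,g_1,g_2$. Let $\Pi_0$ be the orthogonal projector onto $\{y_1,y_2,y_3\}^\perp$, and set
$$M=\frac{g_1g_1'+g_2g_2'}{184}+18y_3y_3'+\Pi_0.$$
A vector in the kernel of $M$ lies in the span of $y_1,y_2,y_3$ and is orthogonal to $g_1,g_2,y_3$, so it is zero. Thus $M\succ0$. We have $My_1=g_1$, $My_2=g_2$ and $My_3=72y_3$. On $y_3^\perp$, the norm of $M$ is at most $11046/184+1<62$. Hence $\lambda_{\max}(M)=72$.

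The vectors $c_t=MO^tu+O^t\lambda$ satisfy $c_0=c_2$, $c_1=c_3$ and $c_0-c_1+c_2-c_3=0$. They are therefore all equal. Give plant 1 the cost $\frac12U_1'MU_1-c_0'U_1$.

At iteration $t$, assign slot $k\le3$ to plant 2 if $k+t\equiv0\pmod4$, and to plant 1 otherwise. Always assign slots 4 and 5 to plant 2. By (15) and $c_t=c_0$, the sequences
$$U_1^t=O^tu,\qquad\Lambda_1^t=O^t\lambda,\qquad V_1^{t+1}=O^tv$$
satisfy (3) for these schedules.

*The second cost.* Give plant 2 the cost $\frac\eta2\|U_2\|^2-\tau\sum_kU_{k,2}$, where $\tau=74.25$ and $\eta>0$. Start with $\Lambda_{k,2}^0=\tau-\eta U_{k,2}^0$. Then $Y_{k,2}^t=(1-\eta)U_{k,2}^t+\tau$, and
$$U_{k,2}^{t+1}=\frac{U_{k,2}^t+\tau}{1+\eta}\ \text{ if }(k,2)\in S^t,\qquad U_{k,2}^{t+1}=\frac{\eta U_{k,2}^t}{1+\eta}\ \text{ otherwise}.$$
Each of these recursions has a unique four-periodic solution, which we select. In slots 4 and 5 it gives $Y_{k,2}^t=\tau/\eta$, which tends to infinity as $\eta\to0$.

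For $k\le3$, the period map has slope $\eta^3/(1+\eta)^4$, so its fixed point is continuous at $\eta=0$. For $k+t\equiv0,1,2,3\pmod 4$, the values $Y^t_{k,2}$ therefore tend to $74.25,\ 148.5,\ 74.25,\ 74.25$. By (15), the corresponding values of $Y_{k,1}^t$ are $74,\ 149,\ 89,\ 85$. For all small $\eta$, the prescribed schedules are thus the unique dominant ones. This is an ADMM orbit of period four with $\bar\omega_1=36$ and $\bar\omega_2=\eta/2$.

*Realization by plants.* Consider any cost $\frac12\xi'M\xi+b'\xi$ on $\mathbb R^T$ with $M\succ0$. Choose $\mu>0$ such that $D=M/2-\mu I\succ0$, and put $c=\frac12D^{-1}b$.

Take a plant with inputs $u_k\in\mathbb R^T$ whose state consists of two shift registers. The first holds the last $T$ inputs and is initially zero. The second carries a unit pulse that reaches its last cell at time $T$. With $u_k=0$ for $k<0$, the vector $o_k$ with components
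$$o_k[a]=u_{k-T+a}[a]+c[a]\,\mathbf 1_{\{k=T\}},\qquad a=0,\dots,T-1,$$
is a time-invariant linear function of the state. Choose $Q\succeq0$ so that $x_k'Qx_k=o_k'Do_k$, and take $R=\mu I$ and $\alpha=0$.

Each scalar input enters at most one $o_k$. The inputs $\xi[a]=u_a[a]$ enter $o_T$, and their cost is $\frac12\xi'M\xi+b'\xi$ plus a constant. The other inputs are decoupled from $\xi$ and have no linear term. Their cost blocks are principal submatrices of $M/2$ or the scalar $\mu$. Hence the largest eigenvalue of the plant's cost matrix is $\lambda_{\max}(M)/2$.

If the other inputs and their multipliers start at zero, they remain zero under (3). Applying this construction to both costs therefore reproduces the orbit. ∎

## Appendix E: Proof of Proposition 10

Let $(k,i,j)$ attain the maximum defining $L^\star$. Choose a set $\mathcal C$ of $z$ plants other than $i$ and $j$, and fix $c_0\in\mathcal C$. Define $q$ as follows.

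- For $p\in\{i,j\}$, let $q_{k,p}$ be a leading eigenvector of the $k$-th diagonal block of $G_p$, with norm $\sqrt{\ell_{k,p}}$.
- For $c\in\mathcal C$, let $q_c=-2\nu G_ca_c$ with $\nu>0$. All blocks of the vectors $a_c$ have norm one, except that block $k$ of $a_{c_0}$ is zero.
- Set all remaining blocks of $q$ to zero.

Suppose that $U=U_S$ satisfies (2). For $p\notin\mathcal C$, the vector $U_p$ lies in a finite set independent of $\nu$. Let $c\in\mathcal C$. A block of $\nabla_cF(U)$ is zero if $c$ is scheduled in that slot. Otherwise some plant outside $\mathcal C$ is scheduled there, and (2) bounds the block independently of $\nu$. Since $\nabla_cF(U)=2G_c(U_c-\nu a_c)$, we get $U_c=\nu a_c+O(1)$, uniformly in $S$.

For large $\nu$, the schedule therefore contains every pair $(k',c)$ with $c\in\mathcal C$ and $(k',c)\ne(k,c_0)$. It has exactly one further pair, of the form $(k,p)$.

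If $p\notin\{i,j\}$, then $U_{k,p}=0$ while $\nabla_{k,i}F(U)=q_{k,i}\ne0$, which violates (2). If $p=i$, then $\|U_{k,i}\|=1/(2\sqrt{\ell_{k,i}})$ and $\|\nabla_{k,j}F(U)\|=\sqrt{\ell_{k,j}}$. In this case (2) forces $L\ge L^\star$, a contradiction. The case $p=j$ is symmetric. ∎
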